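\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{\mathbf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Derivatives of all orders for normal extremes]{Derivative bounds of all orders for normal extremes, with applications to convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ be the distribution function of the maximum of $n$ centered jointly Gaussian variables with an arbitrary, possibly singular, covariance matrix. We prove that
\[
|F^{(k)}(u)|\le k!\Big(\frac{200\log(2n+2)}{|u|}\Big)^k,\qquad k\ge1,\ u\ne0 .
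\]
This extends Nazarov-type anti-concentration to all orders. Neither the power of $\log n$ nor the factorial growth can be improved. An analogous bound holds for derivatives with respect to the covariance, in directions dominated by it.

We give two applications. The first concerns maxima normalized at the Gumbel scale, with uniformly exponential right tails and polynomial lower bounds on the variances. For these, weak convergence to a randomly shifted Gumbel law implies convergence in the $W_1$ distance, total variation and Kullback--Leibler divergence, with quantitative bounds. A polynomial lower bound on the least eigenvalue gives convergence in Fisher information too. This covers the planar discrete Gaussian free field. Second, the supremum of every centered, mean-square H\"older Gaussian field on a bounded subset of $\R^d$ has a $C^\infty$ density on $(0,\infty)$.
\end{abstract}

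\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60G15, 60E15, 60F05.

\section{Introduction}

Let $(X_i)_{1\le i\le n}$ be a centered Gaussian vector and let $M_n=\max_i X_i$. For independent standard coordinates, $a_n(M_n-b_n)$ tends in law to the Gumbel distribution $\Lambda(x)=e^{-e^{-x}}$, where
\begin{equation}\label{classical}
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log(4\pi\log n)}{2a_n}.
\end{equation}
Hall \cite{Hall} showed that the best uniform rate over all norming constants is $1/\log n$. Lei, Ma and Tian \cite{LMT} found the exact rates for \eqref{classical} in five distances. Three of these involve the density, and one involves its derivative. See also Johnson \cite{Johnson} for relative entropy.

These computations start from the formula $\PP(M_n\le u)=\Phi(u)^n$, which is lost under dependence. The classical tools that replace it, such as the normal comparison lemma \cite{LLR,Rootzen}, control the distribution function only. To reach the stronger distances one has to know how smooth the law of $M_n$ is, and at what scale.

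For the first derivative this is well understood. Nazarov's bound on the Gaussian surface area of a polyhedron \cite{Nazarov,KOS} and the anti-concentration inequality of Chernozhukov, Chetverikov and Kato \cite{CCK} bound the density by $C\sqrt{\log n}$ when the variances equal one. The scale-free bound $C(\log n)/u$ is due to Vijaykumar \cite{Vijay}; compare the bound on convex influences of De, Nadimpalli and Servedio \cite{DNS}. Higher derivatives were bounded by Bentkus \cite{Bentkus} and by Anderson, Hall and Titterington \cite{AHT} for independent coordinates. Their bounds extend to dependent vectors at the price of negative powers of the least eigenvalue. The recent central limit theorems of \cite{CCKK,LM} allow general covariances, and \cite{LM} also works with the Gaussian measures of facets. We are not aware of an earlier pointwise bound of all orders that is uniform over covariance matrices. We prove such a bound, with the optimal dependence on $n$.

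We use the following distances between distribution functions $F,G$ with densities $f,g$, normalized as in \cite{LMT}. A random variable is identified with its law.
\begin{itemize}
\item The Kolmogorov (Berry--Esseen) distance is $d_K(F,G)=\sup|F-G|$.
\item The Wasserstein distance is $W_1(F,G)=\int|F-G|$.
\item The total variation distance is $d_{\rm TV}(F,G)=\int|f-g|$.
\item The Kullback--Leibler divergence is $D_{\rm KL}(F,G)=\int f\log(f/g)$.
\item The Fisher information is $I(F,G)=\frac14\int f\,[(\log(f/g))']^2$.
\end{itemize}

In our main result, $\gamma_\Sigma$ is the centered Gaussian measure with covariance $\Sigma$.

\begin{thm}\label{main}
{\rm(i)} Let $F$ be the distribution function of the maximum of any centered Gaussian vector in $\R^n$. Then $F$ is real analytic on $\R\setminus\{0\}$, and
\begin{equation}\label{level}
|F^{(k)}(u)|\le k!\Big(\frac{200\log(2n+2)}{|u|}\Big)^k,\qquad k\ge1,\ u\neq0.
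\end{equation}

{\rm(ii)} Let $K_1,\dots,K_N$ be disjoint subsets of $\R^d$, each an intersection of at most $n$ open or closed half-spaces. Put $L=\log(2N(n+1))$. Let $\Sigma$ be any covariance matrix, and let $Q_1,\dots,Q_k$ be symmetric matrices with $-\Sigma\preceq Q_l\preceq\Sigma$. Then, at $t_1=\dots=t_k=0$,
\[
\sum_{i=1}^N\big|\partial_{t_1}\cdots\partial_{t_k}\,\gamma_{\Sigma+t_1Q_1+\dots+t_kQ_k}(K_i)\big|\le k!\,(10^4L)^k .
\]
\end{thm}

At levels of order $\sqrt{\log n}$, every centered Gaussian maximum is therefore uniformly analytic at the scale $1/\sqrt{\log n}$, which is the scale of the independent case. Remark \ref{sharp} shows that \eqref{level} is optimal apart from the constant.

Differentiating $k$ times produces a sum over as many as $n^k$ chains of faces of a polyhedron. The terms ordinarily have both signs, and thin faces cause large cancellations. We dilate each face about its own point nearest to the origin. All the geometric weights then become nonnegative, and a single volume comparison bounds their sum.

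We now return to convergence rates. For $n$ in an unbounded set of integers, let $M_n$ be the maximum of a centered Gaussian vector in $\R^n$ with covariance $\Sigma_n$. Let $Y_n=a_n(M_n-b_n)$, where $a_n,b_n>0$ are now general. We call $(Y_n)$ \emph{regular} if, for some $A\ge1$ and all large $n$,
\begin{gather}
a_nb_n\ge A^{-1}\log n,\qquad \min_i(\Sigma_n)_{ii}\ge n^{-A}b_n^2,\label{R1}\\
\PP(Y_n>x)\le Ae^{-x/A}\quad\text{for all }x\ge0.\label{R2}
\end{gather}
We call it \emph{strongly regular} if also $\lambda_{\min}(\Sigma_n)\ge n^{-A}b_n^2$. A \emph{randomly shifted Gumbel law} is a distribution function $G(x)=\E\exp(-Ze^{-x})$ with $0<Z<\infty$ almost surely.

\begin{thm}\label{rates}
Let $(Y_n)$ and $(\widetilde Y_n)$ be regular sequences converging weakly to the same randomly shifted Gumbel law $G$. Let $\mathcal D$ be $W_1$, $d_{\rm TV}$ or $D_{\rm KL}$. For every $\theta\in(0,1)$ there are $C,c>0$ such that, for large $n$,
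\begin{align}
\mathcal D(Y_n,G)&\le C\,d_K(Y_n,G)^\theta+Ce^{-c(\log n)^2},\label{one}\\
|\mathcal D(Y_n,G)-\mathcal D(\widetilde Y_n,G)|&\le C\,d_K(Y_n,\widetilde Y_n)^\theta+Ce^{-c(\log n)^2}.\label{two}
\end{align}
For strongly regular sequences, both bounds also hold with $\mathcal D=I$.
\end{thm}

The first bound upgrades weak convergence. The second carries exact rates from one covariance to another.

\begin{cor}\label{cor}
{\rm(i)} Let the coordinates be standard normal, with $\lambda_{\min}(\Sigma_n)\ge n^{-A}$, and use the constants \eqref{classical}. If $Y_n\to\Lambda$ weakly, then $Y_n\to\Lambda$ in all five distances. Suppose moreover that, for some $\kappa>2$,
\[
\sup_u|\PP(M_n\le u)-\Phi(u)^n|=O((\log n)^{-\kappa}).
\]
Then, with $\varepsilon_n=(\log\log n)^2/(16\log n)$, the distances from $Y_n$ to $\Lambda$ satisfy
\begin{equation}\label{five}
d_K\sim\frac{\varepsilon_n}e,\quad W_1\sim\varepsilon_n,\quad d_{\rm TV}\sim\frac{2\varepsilon_n}e,\quad D_{\rm KL}\sim\frac{\varepsilon_n^2}2,\quad I\sim\frac{\varepsilon_n^2}2 .
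\end{equation}
The eigenvalue condition is needed only for the assertions about $I$.

{\rm(ii)} As $\ell\to\infty$, the centered maximum of the discrete Gaussian free field on $\{1,\dots,\ell\}^2$, with zero boundary values, converges to its limit law in all five distances.
\end{cor}

Theorem \ref{main} also applies to an older question, the smoothness of the law of the supremum of a Gaussian process. Absolute continuity goes back to Tsirelson \cite{Tsirelson}. Higher smoothness was proved by Aza\"is and Wschebor \cite{AW} for nondegenerate one-parameter processes with smooth paths. Malliavin calculus gives it for particular processes, such as the Brownian sheet \cite{FN} and fractional Brownian motion \cite{LN}. Theorem \ref{process} below gives a $C^\infty$ density on $(0,\infty)$ for every centered Gaussian process whose metric entropy grows more slowly than every power of $1/\varepsilon$. No nondegeneracy is assumed, and no single power is enough.

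Section \ref{prelim} contains the geometric lemmas and an interpolation inequality. Sections \ref{proofmain} and \ref{proofrates} prove Theorems \ref{main} and \ref{rates}. Section \ref{entropy} treats processes. We use the following notation.
\begin{itemize}
\item $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\Psi=1-\Phi$.
\item $\gamma$ is the standard Gaussian measure on $\R^d$, $\varphi$ is its density, and $\xi$ is a vector with law $\gamma$.
\item $\partial_z=\ip z\nabla$ and $x_\pm=\max(\pm x,0)$.
\item $C$ and $c$ are positive constants that may change from line to line.
\end{itemize}

\section{Preliminaries}\label{prelim}

In this section $K_1,\dots,K_N\subset\R^d$ are closed polyhedra with nonempty, pairwise disjoint interiors, each defined by at most $n$ inequalities. They may be unbounded and need not contain the origin. Faces are nonempty, and each $K_i$ is a face of itself. An integral over a face is taken with respect to Lebesgue measure on its affine hull; for a vertex it is evaluation.

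For a face $S$, let $z_S$ be the point of $S$ nearest to the origin. We write $S'\lessdot S$ if $S'$ is a facet of $S$, and we then set
\[
\delta(S,S')=\operatorname{dist}(z_S,\operatorname{aff}S').
\]
A \emph{flag of length $j$} is a chain $\bS=(S_0,\dots,S_j)$ in which $S_0$ is one of $K_1,\dots,K_N$ and $S_i\lessdot S_{i-1}$. Let $\mathcal F_j$ be the set of these flags. Every face has at most $n$ facets, so $|\mathcal F_j|\le Nn^j$. For a given flag, put
\[
z_i=z_{S_i},\qquad w(\bS)=\prod_{i=1}^j\delta(S_{i-1},S_i),\qquad \rho_\bS(x)=|\Pi_\bS x|,
\]
where $\Pi_\bS$ is the orthogonal projection onto the span of $z_0,\dots,z_j$.

The first lemma is a form of the divergence-theorem recursion used for integration over polytopes; compare Lasserre \cite{Lasserre}.

\begin{lem}\label{diff}
For every face $S$, every Schwartz function $g$ and every $u>0$,
\begin{equation}\label{recursion}
\frac d{du}\int_{uS}g=\int_{uS}\partial_{z_S}g+\sum_{S'\lessdot S}\delta(S,S')\int_{uS'}g .
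\end{equation}
\end{lem}

\begin{proof}
Let $m=\dim S$. Since $\int_{uS}g=u^m\int_Sg(uy)\,dy$, the left side equals
\[
\frac1u\int_{uS}\big(mg+\ip x{\nabla g}\big)
=\int_{uS}\partial_{z_S}g+\frac1u\int_{uS}\big(mg+\ip{x-uz_S}{\nabla g}\big).
\]
The last integrand is the divergence, within $\operatorname{aff}(uS)$, of the tangent field $(x-uz_S)g$. Because $z_S\in S$, the outer normal component of this field on $uS'$ is $u\,\delta(S,S')g$, with a plus sign. The divergence theorem gives \eqref{recursion}.
\end{proof}

The choice of the nearest point lets one function, $\rho_\bS$, control every quantity attached to a flag.

\begin{lem}\label{size}
Let $\bS\in\mathcal F_j$ and $x\in S_j$, and write $\rho=\rho_\bS(x)$. Then
\begin{equation}\label{weights}
|z_i|\le\rho\quad(0\le i\le j),\qquad w(\bS)\le\rho^j .
\end{equation}
For $y_1,\dots,y_m\in\{z_0,\dots,z_j\}$, with repetitions allowed,
\begin{equation}\label{hermite}
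|\partial_{y_1}\cdots\partial_{y_m}\varphi(x)|\le(\rho^2+\rho\sqrt m)^m\varphi(x).
\end{equation}
Moreover,
\begin{equation}\label{moment}
\int_{S_j}e^{\rho_\bS^2/8}\,\varphi\le2^{(j+1)/2}.
\end{equation}
\end{lem}

\begin{proof}
The nearest point satisfies $\ip y{z_i}\ge|z_i|^2$ for all $y\in S_i$. Taking $y=x$ gives $|z_i|^2\le\rho|z_i|$. Taking $y=z_{i+1}$ gives
\[
\delta(S_i,S_{i+1})^2\le|z_{i+1}-z_i|^2\le|z_{i+1}|^2-|z_i|^2\le\rho^2 .
\]
This proves \eqref{weights}.

Differentiating $\varphi(x+y)=\varphi(x)\,\E e^{-\ip y{x+\mathrm i\xi}}$ in $y$ gives
\[
\partial_{y_1}\cdots\partial_{y_m}\varphi(x)=(-1)^m\varphi(x)\,\E\prod_{l=1}^m\ip{y_l}{x+\mathrm i\xi}.
\]
Each factor has $L^m$ norm at most $\rho^2+\rho\sqrt m$. H\"older's inequality yields \eqref{hermite}.

Finally, write $\operatorname{aff}S_j=p+H$, where $H$ is a linear subspace and $p\perp H$. Let $\varphi_H$ be the standard Gaussian density on $H$. For $y\in H$,
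\[
\varphi(p+y)\le e^{-|p|^2/2}\varphi_H(y),\qquad \rho_\bS(p+y)^2\le2|p|^2+2|\Pi_\bS y|^2 .
\]
So the integral in \eqref{moment} is at most $\int_He^{|\Pi_\bS y|^2/4}\varphi_H(y)\,dy$. On $H$, the quadratic form $|\Pi_\bS y|^2$ has rank at most $j+1$ and eigenvalues in $[0,1]$. Each nonzero eigenvalue contributes a factor of at most $\sqrt2$.
\end{proof}

The next lemma is the key estimate. It is an analogue, in codimension $j$, of Nazarov's comparison of facets with disjoint prisms \cite{Nazarov,KOS}. Its right side does not involve the number of flags.

\begin{lem}\label{packing}
For $j\ge0$ and $R>0$ with $R^2\ge j$,
\[
\sum_{\bS\in\mathcal F_j}w(\bS)\int_{S_j\cap\{\rho_\bS\le R\}}\varphi\le(5R^2)^j .
\]
\end{lem}

\begin{proof}
For $j=0$ this follows from $\sum_i\gamma(K_i)\le1$. Let $j\ge1$, let $g$ be a translate of $\varphi$, and let $u>1$. By Lemma \ref{diff},
\[
\frac d{ds}\int_{sS}g(x+(u-s)z_S)\,dx=\sum_{S'\lessdot S}\delta(S,S')\int_{sS'}g(x+(u-s)z_S)\,dx .
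\]
Integrating over $1\le s\le u$, we obtain
\begin{equation}\label{duhamel}
\begin{aligned}
\int_{uS}g={}&\int_Sg(x+(u-1)z_S)\,dx\\
&+\sum_{S'\lessdot S}\delta(S,S')\int_1^u\int_{sS'}g(x+(u-s)z_S)\,dx\,ds .
\end{aligned}
\end{equation}
Every term on the right is nonnegative.

Put $\varepsilon=j/R^2\le1$, and start from $1\ge\sum_i\gamma((1+\varepsilon)K_i)$. Apply \eqref{duhamel} $j$ times, keeping only the sum over facets. Then apply it once more, keeping only the first term. With $s_0=1+\varepsilon$ and $s_{j+1}=1$, the result is
\[
1\ge\sum_{\bS\in\mathcal F_j}w(\bS)\int_{s_0>s_1>\dots>s_j>1}\int_{S_j}\varphi\Big(x+\sum_{i=0}^j(s_i-s_{i+1})z_i\Big)dx\,ds_1\cdots ds_j .
\]
Suppose that $x\in S_j$ and $\rho_\bS(x)\le R$. The shift $y=\sum_i(s_i-s_{i+1})z_i$ lies in the range of $\Pi_\bS$, and $|y|\le\varepsilon R$ by \eqref{weights}. Hence
\[
\varphi(x+y)\ge\varphi(x)\,e^{-\varepsilon R^2-\varepsilon^2R^2/2}\ge e^{-3j/2}\varphi(x).
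\]
The simplex of integration has volume $\varepsilon^j/j!$. The sum in the statement is therefore at most $j!\,\varepsilon^{-j}e^{3j/2}\le(e^{3/2}R^2)^j\le(5R^2)^j$.
\end{proof}

For the applications we need a classical inequality of Landau--Kolmogorov type, with explicit constants.

\begin{lem}\label{interp}
Let $J$ be a compact interval and $g\in C^l(J)$. Suppose that $|g|\le\eta\le1$ and $|g^{(l)}|\le l!\,B^l$ on $J$, where $B\ge1/|J|$. Then, on $J$,
\[
|g^{(k)}|\le k!\,12^lB^k\eta^{1-k/l},\qquad0\le k<l .
\]
\end{lem}

\begin{proof}
We may assume $\eta>0$. Fix $x\in J$ and put $r=\eta^{1/l}/(2B)$. Choose the sign so that $x\pm r\in J$. The Taylor polynomial of degree $l-1$ of $s\mapsto g(x\pm rs)$ at $0$ is bounded by $2\eta$ on $[0,1]$. By the Bernstein--Walsh inequality, it is bounded on the unit circle by $2\eta(3+\sqrt8)^{l-1}\le6^l\eta$. Cauchy's estimate gives $r^k|g^{(k)}(x)|\le k!\,6^l\eta$.
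\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofmain}

\subsection{Dilations}
Both parts follow from one estimate.

\begin{prop}\label{dilation}
Let $K_1,\dots,K_N\subset\R^d$ be polyhedra with disjoint interiors, each defined by at most $n$ inequalities. With $L=\log(2N(n+1))$,
\[
\sum_{i=1}^N\Big|\frac{d^k}{du^k}\gamma(uK_i)\Big|\le k!\Big(\frac{200L}u\Big)^k,\qquad k\ge1,\ u>0 .
\]
\end{prop}

\begin{proof}
Discard the polyhedra with empty interior. Replacing $K_i$ by $uK_i$, we may take $u=1$. Each application of \eqref{recursion} either differentiates the integrand or passes to a facet. After $k$ applications, the left side is bounded by
\begin{equation}\label{flagsum}
\sum_{j=0}^k\ \sum_{\bS\in\mathcal F_j}\ \sum_{m_0+\dots+m_j=k-j}w(\bS)\int_{S_j}\big|\partial_{z_0}^{m_0}\cdots\partial_{z_j}^{m_j}\varphi\big| .
\end{equation}
The innermost sum has $\binom kj$ terms. Put $R^2=8kL$, so that $R^2\ge8k$. We split each integral according to whether $\rho_\bS\le R$.

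On $\{\rho_\bS\le R\}$, the integrand is at most $(2R^2)^{k-j}\varphi$ by \eqref{hermite}. By Lemma \ref{packing}, these parts contribute at most
\[
\sum_{j=0}^k\binom kj(5R^2)^j(2R^2)^{k-j}=(7R^2)^k .
\]

On $\{\rho_\bS>R\}$, the bounds \eqref{weights} and \eqref{hermite} show that $w(\bS)$ times the integrand is at most
\[
(2\rho_\bS^2)^k\varphi\le(2R^2)^ke^{-R^2/8}\,e^{\rho_\bS^2/8}\varphi .
\]
Here we used that $s^ke^{-s/8}$ decreases for $s\ge8k$. The sum \eqref{flagsum} has at most $N(n+1)^k$ terms. By \eqref{moment}, these parts contribute at most
\[
N(n+1)^k\,(2R^2)^k\,e^{-kL}\,2^{(k+1)/2}\le(2R^2)^k .
\]
Thus \eqref{flagsum} is at most $(9R^2)^k=(72kL)^k\le k!\,(72eL)^k$, and $72e<200$.
\end{proof}

\subsection{Derivatives in the level}
Write $X_i=\ip{v_i}\xi$ and $K_\pm=\{x:\ip{v_i}x\le\pm1\text{ for all }i\}$. Then $F(\pm u)=\gamma(uK_\pm)$ for $u>0$. Proposition \ref{dilation} with $N=1$ gives \eqref{level}, and \eqref{level} implies real analyticity. This proves (i).

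\subsection{Derivatives in the covariance}
Each $Q_l$ vanishes on the kernel of $\Sigma$. After restricting to the range of $\Sigma$ and making a linear change of variables, we may assume that $\Sigma=\mathrm{Id}$. The map $\Sigma'\mapsto(\gamma_{\Sigma'}(K_i))_{i\le N}$ is smooth near $\mathrm{Id}$. Let $D$ be its $k$-th differential there. It is a symmetric $k$-linear map into $\R^N$, which we equip with the $\ell^1$ norm.

First let $0\preceq Q\preceq\mathrm{Id}$. If $\xi'$ is an independent copy of $\xi$, then
\[
(\mathrm{Id}-Q)^{1/2}\xi'+(1+t)^{1/2}Q^{1/2}\xi
\]
has covariance $\mathrm{Id}+tQ$. Conditioning on $\xi'$ gives
\[
\gamma_{\mathrm{Id}+tQ}(K_i)=\E\,\gamma\big((1+t)^{-1/2}K_i'\big),\qquad
K_i'=\{x:(\mathrm{Id}-Q)^{1/2}\xi'+Q^{1/2}x\in K_i\}.
\]
The sets $K_i'$ are disjoint, and each is defined by at most $n$ linear inequalities. By Proposition \ref{dilation}, the map $u\mapsto(\gamma(uK_i'))_i$ extends holomorphically to $|u-1|\le1/(400L)$, with norm at most $\sum_{m\ge0}2^{-m}=2$. Also $|(1+t)^{-1/2}-1|\le|t|$ for complex $t$ with $|t|\le1/4$. Averaging over $\xi'$ and applying Cauchy's estimate, we get
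\[
\|D[Q,\dots,Q]\|_1\le2\,k!\,(400L)^k .
\]

Next let $0\preceq Q_l\preceq\mathrm{Id}$ for all $l$, and write $Q_E=\sum_{l\in E}Q_l\preceq k\,\mathrm{Id}$. The polarization identity
\[
D[Q_1,\dots,Q_k]=\frac1{k!}\sum_{E\subset\{1,\dots,k\}}(-1)^{k-|E|}D[Q_E,\dots,Q_E]
\]
gives $\|D[Q_1,\dots,Q_k]\|_1\le2(800kL)^k$. In general, split each $Q_l$ into its positive and negative parts. This gives the bound $2(1600kL)^k\le k!\,(10^4L)^k$ and proves (ii). \qed

\begin{rmk}\label{sharp}
Suppose that $|F^{(k)}(u)|\le c_k((\log n)/u)^k$ for all $u>0$, for independent standard variables and infinitely many $n$. The constants \eqref{classical} satisfy $a_nb_n\sim2\log n$. Passing to the limit in $k$-th differences therefore gives
\[
c_k\ge2^k\sup|\Lambda^{(k)}|>0 .
\]
So the power of $\log n$ is optimal for every $k$. Nor can $(c_k/k!)^{1/k}$ tend to zero. If it did, $\Lambda$ would be bounded on the line $\operatorname{Im}x=\pi$, where it equals $\exp(e^{-\operatorname{Re}x})$.

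The restrictions in (i) are also needed. For a standard normal $\zeta$, the density of $\max(\zeta,-\zeta)$ jumps at $0$. The density of the noncentered maximum $\max(\zeta,2\zeta-1)$ jumps at $1$.
\end{rmk}

\begin{rmk}
The $r$-th largest coordinate is at most $u$ exactly when at most $r-1$ coordinates exceed $u$. This event is a disjoint union of at most $(n+1)^{r-1}$ polyhedra. By Proposition \ref{dilation}, the bound \eqref{level} holds for this order statistic with $200r$ in place of $200$.
\end{rmk}

\section{Proof of Theorem \ref{rates}}\label{proofrates}

Let $F$ be the distribution function of $Y_n$. Let $\widetilde F$ be $G$ in the proof of \eqref{one}, and the distribution function of $\widetilde Y_n$ in the proof of \eqref{two}. Write $f,\widetilde f$ for the densities and $\eta=d_K(F,\widetilde F)$; we may assume $\eta>0$.

Fix $\vartheta\in(9/10,1)$. Every exponent of $\eta$ in our final bounds tends to $1$ as $\vartheta\to1$, so it will suffice to choose $\vartheta$ close to $1$. Constants may depend on $\vartheta$, $G$ and the two sequences, but not on $n$, which is taken large. With $A$ common to both sequences, put
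\[
s_n=\frac{\log n}{2A},\qquad B_n=(-\infty,1-s_n],\qquad\omega(x)=1+x_++e^{-x}.
\]
We write $r_n$ for any quantity of the form $Ce^{-c(\log n)^2}$.

\subsection{Pointwise estimates}
By Ehrhard's inequality \cite{Ehrhard}, the map $K\mapsto\Phi^{-1}(\gamma(K))$ is concave under Minkowski combinations of convex sets. Hence $h=\Phi^{-1}\circ F$ is concave. Weak convergence provides fixed $x_0<x_1$ with $h(x_0)\le0$ and $h(x_1)\ge1$. It follows that $h(x)\le(x-x_0)/(x_1-x_0)$ for $x\le x_0$. Together with \eqref{R2}, this gives
\begin{equation}\label{tails}
F\le\bar\tau\ \text{ on }(-\infty,0],\qquad1-F\le\bar\tau\ \text{ on }[0,\infty),\qquad\bar\tau(x)=Ce^{-cx_+-cx_-^2}.
\end{equation}
The concavity of $h$ and the bounds \eqref{tails} pass to the limit $G$. Since $\min(\eta,\bar\tau)\le\eta^\vartheta\bar\tau^{1-\vartheta}$, for every fixed $\beta>0$ we have
\begin{equation}\label{integral}
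\int_\R\omega^3\min(\eta,\bar\tau)^\beta\le C\eta^{\beta\vartheta}.
\end{equation}

\begin{lem}\label{pointwise}
Let $\tau=\min(F,1-F)$. Outside $B_n$,
\begin{gather}
f+|f'|\le C\tau^\vartheta,\qquad f\ge\frac{c\,\tau}{\log(e/\tau)}\quad\text{where }\tau>0,\label{local}\\
|f-\widetilde f|+|f'-\widetilde f'|\le C\min(\eta,\bar\tau)^\vartheta.\label{close}
\end{gather}
The bounds \eqref{local} also hold for $\widetilde F$. For $G$ they hold on all of $\R$.
\end{lem}

\begin{proof}
For $x\ge-s_n$, the level $u=b_n+x/a_n$ satisfies $a_nu\ge s_n$ by \eqref{R1}. So \eqref{level} gives $|F^{(l)}|\le l!\,C^l$ on $[-s_n,\infty)$. Each derivative of $G$ is bounded on $\R$, because $G$ is a mixture of translates of $\Lambda$.

Fix $l\ge2/(1-\vartheta)$ and $x\notin B_n$. Apply Lemma \ref{interp} to $F$ on $[x-1,x]$ and to $1-F$ on $[x,x+1]$. This gives the first bound in \eqref{local}. The same lemma, applied to $F-\widetilde F$, bounds the left side of \eqref{close} by $C\eta^\vartheta$. With \eqref{tails}, these two facts prove \eqref{close}.

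For the lower bound, choose $x'>x$ with $h(x')=|h(x)|+1$. Since $\tau=\Psi(|h|)$, we have $\log(e/\tau(x'))\le C\log(e/\tau(x))$. Then \eqref{tails} gives $|x|+|x'|\le C\log(e/\tau(x))$. By concavity,
\[
h'(x)\ge\frac1{x'-x}\ge\frac c{\log(e/\tau(x))}.
\]
It remains to use $f=\phi(h)h'$ and $\phi(h)\ge c\,\Psi(|h|)$.
\end{proof}

We also need bounds on $V=-\log G'$. With $y=Ze^{-x}$, we have $G'(x)=\E[ye^{-y}]\le1/e$. Restricting the expectation to an event $\{C^{-1}\le Z\le C\}$ shows that $1\le V\le C\omega$. Moreover $G^{(j+1)}(x)=\E[P_j(y)ye^{-y}]$ for a polynomial $P_j$ of degree $j$. Splitting this expectation at $y=2V(x)$ gives $|G^{(j+1)}|\le CV^jG'$. Therefore
\begin{equation}\label{V}
|V^{(j)}|\le C\omega^j,\qquad j=1,2,3 .
\end{equation}

\subsection{$W_1$ Wasserstein distance}
By \eqref{tails}, $|F-\widetilde F|\le\min(\eta,\bar\tau)$. So \eqref{integral} gives $W_1(F,\widetilde F)\le C\eta^\vartheta$, and the triangle inequality completes this case. Integrating by parts, we also obtain
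\begin{equation}\label{linear}
\Big|\int U\,(f-\widetilde f)\Big|\le C\eta^\vartheta\qquad\text{whenever }|U'|\le C\omega^3 .
\end{equation}

\subsection{Total variation}
By \eqref{tails}, both laws give $B_n$ mass at most $r_n$. Outside $B_n$ we use \eqref{close} and \eqref{integral}. Thus $d_{\rm TV}(F,\widetilde F)\le C\eta^{\vartheta^2}+r_n$, and the triangle inequality applies again.

\subsection{Kullback--Leibler divergence}
We have
\[
D_{\rm KL}(F,G)=\int f\log f+\int Vf ,
\]
and \eqref{linear} controls the change in the second term.

The function $s\log s$ is $\vartheta$-H\"older on bounded subintervals of $[0,\infty)$. By Lemma \ref{pointwise} and \eqref{integral},
\[
\int_{\R\setminus B_n}|f\log f-\widetilde f\log\widetilde f|\le C\eta^{\vartheta^3}.
\]
The density of a maximum is at most the sum of the densities of the coordinates. Hence $f\le n^C$ by \eqref{R1}, and so $f|\log f|\le Cf\log n+\sqrt f$. The Cauchy--Schwarz inequality and \eqref{tails} give
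\[
\int_{B_n}f|\log f|\le C\log n\int_{B_n}f+\Big(\pi\int_{B_n}(1+x^2)f\Big)^{1/2}\le r_n .
\]
The same holds for $\widetilde f$. Thus $|D_{\rm KL}(F,G)-D_{\rm KL}(\widetilde F,G)|\le C\eta^{\vartheta^3}+r_n$.

\subsection{Fisher information}
Now assume strong regularity. Since
\[
\Sigma_n\succeq n^{-1}\lambda_{\min}(\Sigma_n)\mathbf 1\mathbf 1^{\mathsf T},
\]
we can write $Y_n=Y_n'+\sigma\zeta$ in law. Here $\zeta$ is standard normal and independent of $Y_n'$, and $\sigma\ge n^{-C}$. So $f$ is smooth and positive, and $(f'/f)(Y_n)=-\sigma^{-1}\E[\zeta\mid Y_n]$. Consequently
\begin{equation}\label{leftfisher}
\int_{B_n}\frac{f'^2}f\le\sigma^{-2}\,\E[\zeta^2;Y_n\in B_n]\le\sigma^{-2}\sqrt{3\,\PP(Y_n\in B_n)}\le r_n .
\end{equation}
Outside $B_n$, \eqref{local} shows that the score $q=f'/f$ satisfies
\begin{equation}\label{score}
|q|\le C\tau^{-2(1-\vartheta)},\qquad f'^2/f\le C\tau^{3\vartheta-2}.
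\end{equation}
Both displays hold for $\widetilde F$ as well. When $\widetilde F=G$, the bounds \eqref{score} hold everywhere, and with \eqref{tails} they give the estimate $r_n$ in \eqref{leftfisher}.

In particular $\int f'^2/f<\infty$. By \eqref{tails}, \eqref{V} and the Cauchy--Schwarz inequality, both $fV'$ and $(fV')'$ are integrable. Integration by parts gives
\[
4I(F,G)=\int\frac{f'^2}f+\int(V'^2-2V'')f .
\]
Once more \eqref{linear} controls the change in the second term.

For the first term, let $\Omega=\{x\notin B_n:\tau(x)\ge2\eta\}$. On $\Omega$ we also have $\widetilde\tau\ge\eta$. We use the identity
\[
\frac{f'^2}f-\frac{\widetilde f'^2}{\widetilde f}=(q+\widetilde q)(f'-\widetilde f')-q\widetilde q\,(f-\widetilde f).
\]
By \eqref{score} and \eqref{close}, its absolute value on $\Omega$ is at most $C\eta^{-4(1-\vartheta)}\min(\eta,\bar\tau)^\vartheta$. Outside $\Omega\cup B_n$, both $\tau$ and $\widetilde\tau$ are at most $3\min(\eta,\bar\tau)$, and we apply the second bound in \eqref{score} to each term. By \eqref{integral} and \eqref{leftfisher},
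\[
|I(F,G)-I(\widetilde F,G)|\le C\eta^{\vartheta^2-4(1-\vartheta)}+C\eta^{\vartheta(3\vartheta-2)}+r_n .
\]
This completes the proof of Theorem \ref{rates}. \qed

\subsection{Proof of Corollary \ref{cor}}
(i) The constants \eqref{classical} satisfy \eqref{R1}. They satisfy \eqref{R2} because, for $x\ge0$,
\[
\PP(Y_n>x)\le n\Psi(b_n+x/a_n)\le n\Psi(b_n)\,e^{-xb_n/a_n},
\]
where $n\Psi(b_n)\to1$ and $b_n/a_n\to1$. So \eqref{one} gives the first assertion. For independent coordinates, \eqref{five} is \cite[Theorem 1]{LMT}. Apply \eqref{two}, with $\widetilde Y_n$ the independent maximum and with $\theta\kappa>2$. Each distance then differs from its value in the independent case by $o((\log n)^{-2})=o(\varepsilon_n^2)$.

(ii) Here $n=\ell^2$ and $\Sigma_n=(\mathrm{Id}-P)^{-1}\succeq\frac12\mathrm{Id}$, where $P$ is the transition matrix of simple random walk killed on leaving the box. Take
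\[
a_n=\sqrt{2\pi},\qquad b_n=2\sqrt{2/\pi}\,\big(\log\ell-\tfrac38\log\log\ell\big),
\]
so that $a_nb_n\sim2\log n$. Bramson, Ding and Zeitouni \cite{BDZ} proved that $Y_n$ converges weakly to a randomly shifted Gumbel law. Also $\PP(Y_n>x)\le C(1+x)e^{-x}$ for $x\ge0$, uniformly in $\ell$; see \cite{BDZ,DRZ}. Thus $(Y_n)$ is strongly regular, and \eqref{one} applies. \qed

\begin{rmk}
The Fisher information does require some extra condition. Take independent standard normal variables $\zeta_i$ and the vector $(\zeta_1,-\zeta_1,\zeta_2,-\zeta_2,\zeta_3,\dots,\zeta_{n-2})$. With the constants \eqref{classical}, $(Y_n)$ is regular and tends to $\Lambda$. However, the density of $M_n$ vanishes linearly as $u\downarrow0$, so $I(Y_n,\Lambda)=\infty$ for every $n\ge5$.
\end{rmk}

\section{Metric entropy controls the smoothness of suprema}\label{entropy}

Since \eqref{level} depends on $n$ only through $\log n$, it survives fine discretization. Let $(X_t)_{t\in T}$ be a separable centered Gaussian process, and let $F(u)=\PP(\sup_TX_t\le u)$. Let $\mathcal N(\varepsilon)$ be the least size of an $\varepsilon$-net of $T$ in the metric $\|X_s-X_t\|_{L^2}$.

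\begin{thm}\label{process}
\begin{itemize}
\item[(i)] Suppose that $\log\mathcal N(\varepsilon)=O(\varepsilon^{-p})$ as $\varepsilon\to0$, where $0<p<2$. Then $F\in C^k(0,\infty)$ for every integer $0\le k<1/p-1/2$. In particular, if the bound holds for every $p>0$, then $F\in C^\infty(0,\infty)$.
\item[(ii)] Suppose that $\mathcal N(\varepsilon)=O(\varepsilon^{-A})$ for some $A$. Then on every compact interval $J\subset(0,\infty)$ we have $|F^{(k)}|\le C^k(k!)^2$ for all $k\ge1$, with $C$ independent of $k$.
\item[(iii)] For every $p\in(0,2)$ there is a process with $\log\mathcal N(\varepsilon)=O(\varepsilon^{-p})$ for which $F\notin C^\infty(0,\infty)$.
\end{itemize}
\end{thm}

Part (ii) applies whenever $T\subset\R^d$ is bounded and $\E(X_s-X_t)^2\le C|s-t|^\alpha$ for some $\alpha>0$. By adjoining $-X$ to the process, it also applies to $\sup_T|X_t|$.

\begin{proof}
(i) We use Dudley's entropy bound and the Borell--TIS inequality \cite[Chapters 1 and 2]{AT}. By the former, the paths are bounded and uniformly continuous. So $X$ is a centered Gaussian element of a separable Banach space, and it charges every ball about the origin. Thus $F$ is positive on $(0,\infty)$. It is also log-concave, and hence locally Lipschitz there.

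Let $F_\varepsilon$ be the distribution function of the maximum over a smallest $\varepsilon$-net. The largest increment of $X$ over distances at most $\varepsilon$ has mean at most $C\varepsilon^{1-p/2}$. It exceeds $(C+1)\varepsilon^{1-p/2}$ with probability at most $\exp(-\varepsilon^{-p}/2)$. Therefore, on a compact interval $J\subset(0,\infty)$,
\[
0\le F_\varepsilon-F\le C\varepsilon^{1-p/2}.
\]
Put $\Delta_m=F_{2^{-m}}-F_{2^{1-m}}$, so that $F=F_1+\sum_{m\ge1}\Delta_m$ on $J$. By the last display and \eqref{level}, on $J$ we have
\begin{equation}\label{increments}
|\Delta_m|\le\min\big(1,C2^{-m(1-p/2)}\big),\qquad|\Delta_m^{(l)}|\le l!\,\big(C\log(2\mathcal N(2^{-m})+2)\big)^l
\end{equation}
for all $l\ge1$. For fixed $l>k$, Lemma \ref{interp} gives
\[
|\Delta_m^{(k)}|\le C_l\,2^{mpk-m(1-p/2)(1-k/l)}.
\]
If $pk<1-p/2$ and $l$ is large, this is summable in $m$. The same is true for the derivatives of lower order, so $F\in C^k(J)$.

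(ii) Now \eqref{increments} holds with $p=1$, and the logarithm in it is at most $Cm$. Lemma \ref{interp} with $l=2k$ gives
\[
|\Delta_m^{(k)}|\le k!\,(Cm)^k\,2^{-m/4}.
\]
Since $\sum_mm^k2^{-m/4}\le C^kk!$ and $F_1$ satisfies \eqref{level}, the assertion follows.

(iii) Let $\beta=1+2/p$. For $j\ge1$, put
\[
v_j=2^{4^j},\qquad\sigma_j=v_j^{-\beta},\qquad n_j=\lfloor4^{-j}/\Psi(v_j)\rfloor .
\]
Then $\log n_j\le Cv_j^2$. Let $\zeta$ and $\zeta_{j,i}$ be independent standard normal variables. The process consists of $\zeta$ and the blocks
\[
X_{j,i}=\frac{\zeta+\sigma_j\zeta_{j,i}}{1+\sigma_jv_j},\qquad1\le i\le n_j,\quad j\ge1 .
\]
Block $j$ lies within $L^2$ distance $2v_j^{-2/p}$ of $\zeta$. A block not covered by the $\varepsilon$-ball about $\zeta$ therefore has $v_j^2\le(2/\varepsilon)^p$. Hence $\log\mathcal N(\varepsilon)=O(\varepsilon^{-p})$.

Let $H_j$ be the distribution function of the maximum of $\zeta$ and the first $j-1$ blocks, and put $R_j=H_j-F\ge0$. If $X_{l,i}>u\ge\zeta$, then $\zeta_{l,i}>uv_l$. So, for $u\ge1$,
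\[
R_j(u)\le\sum_{l\ge j}n_l\Psi(uv_l)\le e^{-(u-1)v_j^2}.
\]
For a lower bound at $u=1$, consider the three independent events
\[
\{\zeta_{l,i}\le v_l\text{ for all }l<j,\ i\le n_l\},\quad\{\max_i\zeta_{j,i}\ge v_j+v_j^{-1}\},\quad\{1-\sigma_jv_j^{-1}<\zeta\le1\}.
\]
Their probabilities are at least $2/3$, $c4^{-j}$ and $cv_j^{-\beta-1}$ respectively. On their intersection, $\zeta$ and the first $j-1$ blocks are at most $1$, while block $j$ exceeds $1$. Thus $R_j(1)\ge c4^{-j}v_j^{-\beta-1}$.

Fix $k>2\beta+2$. By these two bounds, the $k$-th forward difference of $R_j$ at $1$, with step $1/v_j$, has absolute value at least
\[
c4^{-j}v_j^{-\beta-1}-2^ke^{-v_j}.
\]
Suppose that $F$ were $C^k$ near $1$. Applying \eqref{level} to $H_j$, we would bound the same difference by
\[
Cv_j^{-k}(1+v_{j-1}^{2k})\le Cv_j^{-k/2}.
\]
For large $j$ this is a contradiction.
\end{proof}

\end{document}
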